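# Persistent Solutions and the Exact Transversality Condition for an Infinite Horizon Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

## Foreword

A maximum principle with a transversality condition is proved for problems with the constraint $x(t)\to0$, without Lyapunov regularity. The variational equation has bounded coefficients. Near the optimal trajectory, the Jacobian of the dynamics satisfies a Hölder estimate and the gradient of the cost is bounded. For each variational equation we determine the strongest linear condition on the adjoint function that is valid for all time-dependent problems of this kind, the Hölder exponent being arbitrary. In this class we obtain the exact growth bound for the adjoint function and a necessary and sufficient substitute for the regularity hypothesis of Smirnov's theorem.

## Introduction

This paper determines what the variational equation $\dot x=C(t)x$ of an optimal process implies about the adjoint function $p$ at infinity, when trajectories are required to tend to zero. The maximum principle holds on an infinite interval, but the usual transversality conditions may fail [1, 2]. Smirnov [3, Theorem 2.1] showed that $p$ can be chosen to grow subexponentially if the variational equation is Lyapunov regular and the gradients of the data satisfy a Hölder estimate with some positive exponent.

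For problems with a free end, Aseev, Kryazhimskiy and Veliov [4, 5] expressed $p$ by a Cauchy type formula under growth assumptions. Aseev [6] developed this approach for asymptotic endpoint constraints. Tauchnitz [7] treated constraints on $\lim x(t)$ when $C$ is integrable. Khlopin [8] needs no asymptotic assumption on the adjoint equation. His condition contains the normal cone to the set of initial states from which the optimal control meets the constraint at infinity, so its use requires information about that set for the nonlinear system.

We associate with an arbitrary bounded matrix $C(\cdot)$ a space $\Lambda$ of *persistent* solutions of the variational equation, and a function $\kappa(t)$, the integral of the norm of the corresponding Green matrix. Consider all time-dependent problems with variational matrix $C$ that satisfy hypothesis $(H_\alpha)$ of Section 2 for some Hölder exponent $\alpha\in(0,1]$. We prove the following.

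1. Each of these problems has a nontrivial multiplier such that $\langle p(t),\xi(t)\rangle\to0$ for all $\xi\in\Lambda$, and $p(t)=O(\kappa(t))$.
2. Whatever $C$ is, no stronger linear condition on $p$, and no better growth bound, holds for all of them.
3. In particular, Smirnov's conclusion holds for all of them if and only if $\kappa$ grows subexponentially.

The necessary conditions contain Smirnov's theorem, and they can be strictly stronger for autonomous problems with a regular variational equation. Statements 2 and 3 concern the whole class just described. We do not claim them for autonomous problems alone or for one fixed Hölder exponent.

The proof of the necessary conditions follows Smirnov's idea of ending the variations on a stable manifold. We construct the manifold by the Lyapunov–Perron method, using admissibility in the sense of Perron, Massera and Schäffer [9]. General sufficient conditions for such manifolds can be found in Bento and Silva [10].

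The main work is the converse. Criteria for stability in the first approximation go back to Vinograd and Izobov [11, 12]. Here only some solutions are stable, and we need a single perturbation that excludes a prescribed open half-space from the stable set. The test function argument is inspired by the duality of Baras and Pierre [13] for superlinear equations with positive kernels. Our kernel is a matrix without a sign, and the Brunn–Minkowski inequality and a reflection argument take the place of positivity.

Section 1 contains the results on differential equations. Section 2 gives the necessary conditions of optimality, and Section 3 proves their exactness.

## 1 Persistent solutions of linear differential equations

We use Euclidean norms and the associated operator norms. As in [3], the Lyapunov exponent of a function is
$$\chi[h]=-\limsup_{t\to\infty}t^{-1}\ln|h(t)|.$$
Let $C(t)$, $t\ge0$, be a measurable $n\times n$ matrix with $|C(t)|\le M$. Consider the equations
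$$\dot x=C(t)x,\tag{1.1}$$
$$\dot q=-C^*(t)q,\tag{1.2}$$
$$\dot x=C(t)x+g(t).\tag{1.3}$$
If $\xi$ solves (1.1) and $q$ solves (1.2), then $\langle q(t),\xi(t)\rangle$ is constant. We call $q$ and $\xi$ orthogonal if this constant is zero.

Let $X(t)$ be the fundamental matrix of (1.1) with $X(0)=I$. For a projector $P$ in $\mathbb R^n$, put
$$G_P(t,s)=\begin{cases}X(t)PX^{-1}(s),&t\ge s,\\-X(t)(I-P)X^{-1}(s),&t<s,\end{cases}\qquad \kappa_P(s)=\int_0^\infty|G_P(t,s)|\,dt.$$

A *weight* is a bounded integrable function $w:[0,\infty)\to(0,\infty)$ that tends to zero at infinity and is bounded away from zero on bounded intervals. Write $\|x\|_w=\sup_t|x(t)|/w(t)$.

Let $0<\alpha\le1$. A weight $w$ is an *$\alpha$-majorant* if (1.3) has a solution with $\|x\|_w<\infty$ for every measurable $g$ with $|g|\le w^{1+\alpha}$. Denote by $\Lambda_\alpha$ the set of solutions $\xi$ of (1.1) such that $\|\xi\|_w<\infty$ for some $\alpha$-majorant $w$. The elements of
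$$\Lambda=\bigcap_{0<\alpha\le1}\Lambda_\alpha$$
are called *persistent solutions*. The corresponding sets of initial values are $\Lambda_\alpha(0)$ and $\Lambda(0)$.

The first lemma describes $\Lambda_\alpha$ by a scalar inequality.

**Lemma 1.1.**

1. The set $\Lambda_\alpha$ is a linear space, and $\Lambda_\alpha=\Lambda$ for all sufficiently small $\alpha$.
2. Suppose that a projector $P$, a weight $w$ and a constant $K$ satisfy
$$|X(t)P|+\int_0^\infty|G_P(t,s)|\,w^{1+\alpha}(s)\,ds\le Kw(t),\qquad t\ge0.\tag{1.4}$$
Then the range of $P$ lies in $\Lambda_\alpha(0)$.
3. Every projector onto $\Lambda_\alpha(0)$ satisfies (1.4) with some $w$ and $K$.

**Proof.** Majorants exist. Indeed, $e^{-\gamma t}$ is one for $\gamma>M$, as the solution $-\int_t^\infty X(t)X^{-1}(s)g(s)\,ds$ shows. The maximum of two majorants $w_1,w_2$ is a majorant, because $g$ can be split according to whether $w_1\ge w_2$. Hence $\Lambda_\alpha$ is a linear space, and one majorant serves for all its elements. Weights are bounded, so $\Lambda_\alpha$ increases with $\alpha$. Since the dimension is finite, statement 1 follows.

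Under (1.4), the function $\int_0^\infty G_P(t,s)g(s)\,ds$ solves (1.3) and has finite norm whenever $|g|\le w^{1+\alpha}$. This proves statement 2.

For statement 3, take a majorant $w$ that serves for all of $\Lambda_\alpha$. For each $g$ with $g/w^{1+\alpha}\in L_\infty$, equation (1.3) has exactly one solution $x=\Gamma g$ with $\|x\|_w<\infty$ and $Px(0)=0$. By the closed graph theorem, $\Gamma$ is bounded in these weighted norms.

If $g$ has bounded support, then $\int G_P(\cdot,s)g(s)\,ds$ has its initial value in $\ker P$ and eventually coincides with an element of $\Lambda_\alpha$. It therefore equals $\Gamma g$. Fix $t$. On $[0,T]$, let $g(s)$ be $w^{1+\alpha}(s)$ times the normalized $i$-th row of $G_P(t,s)$, and let $g=0$ elsewhere and where that row vanishes. Summing over $i$ and letting $T\to\infty$, we bound the integral in (1.4) by $n\|\Gamma\|w(t)$. Finally, $|X(t)P|\le\mathrm{const}\cdot w(t)$ by the choice of $w$. ∎

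Regularity of (1.1) means that a normal basis of solutions $x_1,\dots,x_n$, with exponents $\lambda_i=\chi[x_i]$, satisfies $\sum\lambda_i=-\chi[1/\det X]$.

**Lemma 1.2.** If (1.1) is regular, there is a projector $P$ with range in $\Lambda(0)$ such that $\chi[\kappa_P]\ge0$.

**Proof.** Let $q_1,\dots,q_n$ be the solutions of (1.2) dual to this basis. Cramer's rule gives
$$\chi[q_i]\ge\sum_{j\ne i}\lambda_j+\chi[1/\det X]=-\lambda_i.$$
Thus, for every $\nu>0$,
$$|x_i(t)||q_i(s)|\le K_\nu e^{-\lambda_i(t-s)+\nu(t+s)}.$$
Put $P=\sum_{\lambda_i>0}x_i(0)q_i^*(0)$, and take $\gamma>0$ smaller than all positive $\lambda_i$. For all small $\nu>0$ we obtain
$$|G_P(t,s)|\le nK_\nu e^{2\nu s-\gamma\max\{t-s,0\}}.$$
Taking $2\nu<\alpha\gamma$, we see that (1.4) holds with $w=e^{-\gamma t}$ for every $\alpha$. Moreover, $\kappa_P(s)\le nK_\nu(s+1/\gamma)e^{2\nu s}$. ∎

The next lemma is the Lyapunov–Perron construction.

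**Lemma 1.3.** Let $F(t,x)$ be measurable in $t$ and continuously differentiable in $x$, with $F(t,0)=0$ and $|\nabla_xF(t,x)|\le L|x|^\alpha$ for $|x|\le r_0$. Let $w$ be the weight in Lemma 1.1(3). Then the equation
$$\dot z=C(t)z+F(t,z)$$
has solutions $z_\xi$ on $[0,\infty)$, indexed by small $\xi\in\Lambda_\alpha$, such that $z_0=0$, $\|z_\xi-z_{\xi'}\|_w\le2\|\xi-\xi'\|_w$, and
$$\|z_\xi-z_{\xi'}-(\xi-\xi')\|_w=o(\|\xi-\xi'\|_w)\quad\text{as }\xi,\xi'\to0.$$

**Proof.** On continuous functions define
$$\mathcal Nz=\int_0^\infty G_P(\cdot,s)F(s,z(s))\,ds.$$
For small $r$, inequality (1.4) shows that $\mathcal N$ has Lipschitz constant $KLr^\alpha\le1/2$ on the ball $\|z\|_w\le r$. For $\|\xi\|_w\le r/2$, let $z_\xi$ be the fixed point of $z\mapsto\xi+\mathcal Nz$ in this ball. The first estimate follows from the contraction property. The second follows by using the Lipschitz constant on the ball of radius $2\max\{\|\xi\|_w,\|\xi'\|_w\}$. ∎

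The main result of this section is a converse.

**Theorem 1.4.** Let $0<\alpha\le1$ and $\epsilon=\alpha/16$. Let $q$ be a solution of (1.2) orthogonal to $\Lambda_\alpha$. Then there is a measurable function $\zeta:[1,\infty)\to\mathbb R^n$ with $|\zeta|\le1$ such that every solution of
$$\dot x=C(t)x+|x|^{1+\epsilon}\zeta(t),\qquad t\ge1,\tag{1.5}$$
that tends to zero at infinity satisfies $\langle q(1),x(1)\rangle\le0$.

We need a geometric lemma. It says that a point can avoid a given sequence of hyperplanes while moving at a speed proportional to its distance from the current one.

**Lemma 1.5.** For each $m$ there is $c>0$ with the following property. Given unit vectors $\ell_0,\dots,\ell_N\in\mathbb R^m$ and numbers $\delta_1,\dots,\delta_N\in[0,1]$, there are points $v_0,\dots,v_N$ in the closed unit ball such that $|\langle\ell_0,v_0\rangle|\ge c$ and
$$|\langle\ell_k,v_k\rangle|\ge c\delta_k,\qquad c|v_k-v_{k-1}|\le\delta_k|\langle\ell_k,v_k\rangle|,\qquad 1\le k\le N.\tag{1.6}$$

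**Proof.** All sets below lie in the closed unit ball, whose volume is normalized to one. Choose $c$ so that every slab $|\langle\ell,v\rangle|<cr$, with $|\ell|=1$ and $r\ge0$, has volume at most $r/200$. The convex sets
$$D_k^\pm=\{v:\pm\langle\ell_k,v\rangle\ge2c\}$$
then have volume at least $0.495$ each. Define compact sets by
$$W_0=\{v:|\langle\ell_0,v\rangle|\ge c\},\qquad W_k'=\{v\in W_{k-1}:|\langle\ell_k,v\rangle|\ge c\delta_k\},$$
$$W_k=W_k'\cup\bigcup_\pm\big[(1-\delta_k)(W_{k-1}\cap D_k^\pm)+\delta_kD_k^\pm\big].$$
A point $v_k\in W_k$ either lies in $W'_k$, or lies in $D_k^\pm$ within distance $2\delta_k$ of $W_{k-1}$. In both cases it has a predecessor $v_{k-1}\in W_{k-1}$ satisfying (1.6). It suffices to show that $W_N$ is nonempty. We prove by induction that $\operatorname{vol}W_k\ge3/4$, which is clear for $k=0$.

We have $\operatorname{vol}W_k'\ge\operatorname{vol}W_{k-1}-\delta_k/200$. This settles the case $\operatorname{vol}W_{k-1}\ge0.8$.

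Otherwise one of the sets $D=D_k^\pm$ satisfies $\operatorname{vol}(D\setminus W_{k-1})\ge0.09$. Put $E=D\cap W_{k-1}=D\cap W_k'$. By the induction hypothesis,
$$s:=\operatorname{vol}E/\operatorname{vol}D\ge1-0.25/0.495>0.49.$$
The Brunn–Minkowski inequality [14] and the bound $s^{-\delta}\ge1+\delta(1-s)$ give
$$\begin{aligned}\operatorname{vol}((1-\delta_k)E+\delta_kD)&\ge(\operatorname{vol}E)^{1-\delta_k}(\operatorname{vol}D)^{\delta_k}\\&\ge\operatorname{vol}E+\delta_ks\operatorname{vol}(D\setminus E)\ge\operatorname{vol}E+0.04\,\delta_k.\end{aligned}$$
The set on the left lies in $D$. Hence $\operatorname{vol}W_k\ge\operatorname{vol}W_k'+0.04\,\delta_k\ge\operatorname{vol}W_{k-1}$. ∎

**Proof of Theorem 1.4.** We may assume $q\ne0$. Fix an integer $T\ge1$ and a number $\eta>0$. We first construct $\zeta$ on a finite interval beginning at $T$. In this proof, $K$ denotes constants that depend only on $n,M,\alpha$, and sums over $k$ begin at $T$.

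A *test sequence* is a sequence $y=(y_k)_{k\ge T-1}$ of solutions of (1.2), only finitely many of them nonzero, such that $y_{T-1}=a(y)q$ for some number $a(y)$. Write $\Delta y_k=y_k-y_{k-1}$. For a solution $h$ of (1.2), write $|h|_k=|h(k)|$.

If $x$ solves (1.3), then $\frac d{dt}\langle y_k,x\rangle=\langle y_k,g\rangle$. Summation by parts gives
$$a(y)\langle q(T),x(T)\rangle+\sum_k\int_k^{k+1}\langle y_k,g\rangle\,dt=-\sum_k\langle\Delta y_k(k),x(k)\rangle.\tag{1.7}$$

*Step 1. There are no summable sequence $\omega_k\in[0,1]$ and constant $L_0$ such that all test sequences satisfy*
$$|a(y)|+\sum_k\omega_k^{1+\alpha}|y_k|_k\le L_0\sum_k\omega_k|\Delta y_k|_k.\tag{1.8}$$

Suppose that they exist. Let $g$ be bounded and measurable, with $|g|\le\omega_k^{1+\alpha}$ on $[k,k+1)$ for $k\ge T$. The linear functional
$$\mathcal L(y)=a(y)+\sum_k\int_k^{k+1}\langle y_k,g\rangle\,dt$$
is bounded by a multiple of the $\ell_1$ norm of $(\omega_k\Delta y_k(k))_k$. By the Hahn–Banach theorem, there are vectors $x_k$ with $|x_k|\le\mathrm{const}\cdot\omega_k$ such that
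$$\mathcal L(y)=-\sum_k\langle\Delta y_k(k),x_k\rangle.$$
Test sequences with one nonzero term give $\langle q(T),x_T\rangle=1$ and
$$\langle h(k+1),x_{k+1}\rangle-\langle h(k),x_k\rangle=\int_k^{k+1}\langle h,g\rangle\,dt$$
for every $k\ge T$ and every solution $h$ of (1.2). Thus the solution of (1.3) with $x(T)=x_T$ satisfies $x(k)=x_k$ for all $k\ge T$. Consequently $|x(t)|\le e^M(|x_k|+\omega_k)\le\mathrm{const}\cdot\omega_k$ on $[k,k+1]$.

For $g=0$ we get a solution $\xi$ of (1.1) with $\langle q,\xi\rangle=1$. In particular, all $\omega_k$ are positive. Let $w=1$ on $[0,T)$ and $w=\omega_k$ on $[k,k+1)$. We have shown that $w$ is an $\alpha$-majorant and $\|\xi\|_w<\infty$. So $\xi\in\Lambda_\alpha$, which contradicts the orthogonality of $q$ to $\Lambda_\alpha$.

*Step 2. A quadratic version.* Put $\sigma=\alpha/2$. For $u=(u_k)_{k\ge T}$ with $0\le u_k\le1$, define
$$\Phi_y(u)=\sum_k\big(u_k|\Delta y_k|_k^2-u_k^{1+\sigma}|y_k|_k^2\big)-\eta^2a(y)^2.$$
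We claim that for every $u$ there is a test sequence with $\Phi_y(u)<0$.

Suppose that $\Phi_y(u)\ge0$ for all $y$. Put
$$r_k=u_k^{1/2},\qquad\theta_{T-1}=1,\qquad\theta_k=\frac{\theta_{k-1}}{1+r_k^\sigma/2},\qquad\omega_k=r_k\theta_k.$$
Since $\theta_{k-1}\le\frac32\theta_k$,
$$\sum_k\omega_k\le\sum_k\omega_k^\sigma=2\sum_k\theta_k^{\sigma-1}(\theta_{k-1}-\theta_k)\le3\int_0^1s^{\sigma-1}ds=\frac3\sigma.$$
Apply the assumed inequality to the sequence $(\theta_ky_k)$, whose differences are $\theta_{k-1}\Delta y_k-\frac12r_k^\sigma\theta_ky_k$. With
$$S=\Big(\eta^2a(y)^2+\sum_kr_k^{2+2\sigma}\theta_k^2|y_k|_k^2\Big)^{1/2},$$
the triangle inequality in $\ell_2$ gives
$$S\le\tfrac32\sum_k\omega_k|\Delta y_k|_k+\tfrac12S.$$
Also $|a(y)|\le S/\eta$, and $\omega_k^{1+\sigma}|y_k|_k\le S$ for every $k$. The left side of (1.8) is therefore at most $(1/\eta+3/\sigma)S$. Hence (1.8) holds, contrary to Step 1.

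*Step 3. A finite family of test sequences.* The functions $\Phi_y$ are concave and continuous on the cube of sequences $u$, which is compact in the product topology. By Step 2, there are $y^1,\dots,y^l$ and $\nu>0$ such that $\min_i\Phi_{y^i}\le-\nu$ on the cube. The convex sets
$$\{v\in\mathbb R^l:\text{for some }u,\ v_i\le\Phi_{y^i}(u)\text{ for all }i\},\qquad\{v\in\mathbb R^l:v_i>-\nu\text{ for all }i\}$$
are disjoint. Separating them, we find a convex combination of the $\Phi_{y^i}$ that is negative on the whole cube. Since $\Phi_y$ is quadratic in $y$, the coefficients can be absorbed into the $y^i$. Taking $u=0$ shows that $\sum_ia(y^i)^2>0$, and we normalize this sum to one.

Put $Y_kv=\sum_iv_iy_k^i$ for $v\in\mathbb R^l$. Let $A_k$ and $H_k$ be the Hilbert–Schmidt norms of $Y_k$ and $Y_k-Y_{k-1}$ with respect to $|\cdot|_k$. Then
$$\sum_k(u_kH_k^2-u_k^{1+\sigma}A_k^2)<\eta^2\quad\text{for all }u.$$
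Set $B_k=A_k+H_k$ and $\beta_k=H_k/B_k$, with $\beta_k=0$ if $B_k=0$. Take $u_k=(\beta_k^2/2)^{1/\sigma}$ for one index $k$, and let the other coordinates vanish. Since $\beta_kA_k\le H_k$, we get $u_kH_k^2/2<\eta^2$. Hence
$$B_k\beta_k^{1+2/\alpha}\le K\eta.\tag{1.9}$$

We may replace $\mathbb R^l$ by $\mathbb R^{2n}$. Indeed, the spaces $V_k=(\ker Y_k)^\perp$ have dimension at most $n$. Start with any linear isometry $Z_{T-1}:V_{T-1}\to\mathbb R^{2n}$. Given $Z_{k-1}$, extend it to a linear isometry $Z:V_{k-1}+V_k\to\mathbb R^{2n}$, and let $Z_k$ be the restriction of $Z$ to $V_k$. Then $Y_kZ_k^*=Y_kZ^*$ and $Y_{k-1}Z_{k-1}^*=Y_{k-1}Z^*$. Replacing each $Y_k$ by $Y_kZ_k^*$ therefore preserves all $A_k$ and $H_k$. After this replacement, $Y_{T-1}v=\langle\ell_{T-1},v\rangle q$ for a unit vector $\ell_{T-1}\in\mathbb R^{2n}$.

*Step 4. A single test sequence.* Choose an integer $N>T$ such that $Y_k=0$ for $k\ge N$. For $k\ge T$, let $\ell_k$ be a unit right singular vector of $Y_k$ belonging to its largest singular value. Then
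$$|Y_kv|_k\ge n^{-1/2}A_k|\langle\ell_k,v\rangle|.$$
Put $\delta_k=\beta_k^{1/2}$. Apply Lemma 1.5 in $\mathbb R^{2n}$ to the indices $T-1,\dots,N$, and set $v_k=v_N$ for $k>N$. Changing all signs if necessary, we have $\langle\ell_{T-1},v_{T-1}\rangle\ge c$. Define
$$\rho_{T-1}=1,\qquad\rho_k=\frac{\rho_{k-1}}{1+\delta_k},\qquad y_k=\rho_kY_kv_k.$$
Then $a(y)\ge c$, $\sum_k\rho_k\delta_k\le1$, and
$$\Delta y_k=\rho_{k-1}\big[(Y_k-Y_{k-1})v_{k-1}+Y_k(v_k-v_{k-1})\big]-\delta_ky_k.$$
If $\beta_k\le1/2$, then $H_k\le2\delta_k^2A_k$. In this case (1.6) shows that both $H_k$ and $A_k|v_k-v_{k-1}|$ are at most $K\delta_k|Y_kv_k|_k$. Since $\rho_{k-1}\le2\rho_k$, we obtain
$$\begin{aligned}|y_k|_k+|\Delta y_k|_k&\le K\rho_kB_k&&\text{for all }k,\\|\Delta y_k|_k&\le K\delta_k|y_k|_k&&\text{if }\beta_k\le1/2.\end{aligned}\tag{1.10}$$

*Step 5. Reflection.* We shall need $\langle q,\zeta\rangle\ge0$, so the test sequence must be kept away from the direction $-q$. For a solution $h$ of (1.2), put
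$$d_t(h)=\min_{\mu\ge0}|h(t)+\mu q(t)|.$$
Adding a nonnegative multiple of $q$ to $h$ does not decrease $d_t(h)$. If $\langle h(t),q(t)\rangle\ge0$, then $d_t(h)=|h(t)|$. Since $h+\mu q$ solves (1.2), we also have $d_t(h)\ge e^{-M}d_k(h)$ for $k\le t\le k+1$.

Starting from $s_{T-1}=1$, define signs $s_k$ and numbers $\mu_k\ge0$ as follows.

(a) If $d_k(s_{k-1}y_k)\ge\delta_k^{1/2}|y_k|_k$, put $s_k=s_{k-1}$ and $\mu_k=0$.

(b) Otherwise put $s_k=-s_{k-1}$, and choose $\mu_k$ with $|s_{k-1}y_k+\mu_kq|_k<\delta_k^{1/2}|y_k|_k$.

Case (b) does not occur for $k\ge N$. Thus
$$z_k=s_ky_k+2\Big(\sum_{j>k}\mu_j\Big)q$$
is a test sequence with $a(z)\ge c$ and $z_k=0$ for $k\ge N$. In case (a),
$$\Delta z_k=s_{k-1}\Delta y_k,\qquad d_k(z_k)\ge\delta_k^{1/2}|y_k|_k.$$
In case (b) we must have $\langle s_{k-1}y_k(k),q(k)\rangle<0$, and so
$$\Delta z_k=s_{k-1}\Delta y_k-2(s_{k-1}y_k+\mu_kq),\qquad d_k(z_k)\ge|y_k|_k.$$
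In both cases (1.10) yields
$$\begin{aligned}|\Delta z_k|_k&\le K\rho_kB_k&&\text{for all }k,\\|\Delta z_k|_k&\le K\beta_k^{1/4}d_k(z_k)&&\text{if }\beta_k\le1/2.\end{aligned}\tag{1.11}$$

*Step 6. The perturbation.* For $t\in[k,k+1)$ and $T\le k<N$, let $\pi(t)$ be the point of the ray $\{z_k(t)+\mu q(t):\mu\ge0\}$ nearest to zero. Put $\zeta(t)=\pi(t)/|\pi(t)|$, with $\zeta(t)=0$ if $\pi(t)=0$. This function is measurable, and the nearest point property gives
$$\langle q(t),\zeta(t)\rangle\ge0,\qquad\langle z_k(t),\zeta(t)\rangle=d_t(z_k).\tag{1.12}$$

Let $x$ solve (1.5) on $[T,N]$ with $|x|\le1$. Then $|\dot x|\le(M+1)|x|$, so $|x(t)|\ge e^{-M-1}|x(k)|$ on $[k,k+1]$. With $c_0=e^{-3M-2}$, formulas (1.7) and (1.12) imply
$$a(z)\langle q(T),x(T)\rangle\le\sum_{k=T}^N\Big(|\Delta z_k|_k|x(k)|-c_0d_k(z_k)|x(k)|^{1+\epsilon}\Big).$$

The $k$-th term is at most $K\rho_kB_k\beta_k^{4/\alpha}$. For $\beta_k>1/2$ this follows from the first line of (1.11). For $\beta_k\le1/2$, the second line shows that the term can be positive only if $|x(k)|^\epsilon\le K\beta_k^{1/4}$. Then $|x(k)|\le K\beta_k^{4/\alpha}$, and the first line again gives the bound.

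Since $4/\alpha\ge\frac12+(1+2/\alpha)$, inequality (1.9) bounds the sum by $K\eta\sum_k\rho_k\delta_k\le K\eta$. As $a(z)\ge c$, we conclude that
$$\langle q(T),x(T)\rangle\le K\eta.\tag{1.13}$$

Finally, put $T_1=1$. For $j=1,2,\dots$, carry out this construction with $T=T_j$ and $\eta=1/j$, and let $T_{j+1}$ be the resulting $N$. This defines $\zeta$ on $[1,\infty)$. By (1.12), the function $\langle q(t),x(t)\rangle$ is nondecreasing along every solution of (1.5). If $x(t)\to0$, then (1.13) applies for all large $j$, and
$$\langle q(1),x(1)\rangle\le\langle q(T_j),x(T_j)\rangle\le K/j\to0.\qquad∎$$

## 2 Necessary conditions of optimality without regularity

We study the problem
$$\int_0^\infty\phi(t,x(t),u(t))\,dt\longrightarrow\inf,\tag{2.1}$$
$$\dot x(t)=f(t,x(t),u(t)),\qquad u(t)\in U\subset\mathbb R^m,\tag{2.2}$$
$$x(0)=x_0,\qquad\lim_{t\to\infty}x(t)=0.\tag{2.3}$$
The functions $f$ and $\phi$ are measurable in $t$, continuous in $(x,u)$ and continuously differentiable in $x\in\mathbb R^n$. For each fixed $u$, they and their $x$-derivatives are bounded on bounded sets of $(t,x)$. A process is admissible if its control is bounded and measurable, (2.2) and (2.3) hold, and the integral converges, possibly as an improper integral.

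For an optimal process $(\hat x,\hat u)$, put
$$C(t)=\nabla_xf(t,\hat x(t),\hat u(t)),\qquad b(t)=\nabla_x\phi(t,\hat x(t),\hat u(t)).$$
We use the following hypothesis, in which $0<\alpha\le1$.

**$(H_\alpha)$** There are constants $M,L$ and $r_0>0$ such that, for $t\ge0$ and $|x|\le r_0$,
$$|C(t)|\le M,\qquad|\nabla_xf(t,\hat x(t)+x,\hat u(t))-C(t)|\le L|x|^\alpha,$$
$$|\nabla_x\phi(t,\hat x(t)+x,\hat u(t))|\le L.$$

**Theorem 2.1.** Let $(\hat x,\hat u)$ be optimal and satisfy $(H_\alpha)$. Then there are $\lambda\le0$ and a locally absolutely continuous function $p$ with the following properties.

1. $\dot p=-C^*(t)p-\lambda b(t)$.
2. For almost all $t$, the point $\hat u(t)$ maximizes $\langle p(t),f(t,\hat x(t),u)\rangle+\lambda\phi(t,\hat x(t),u)$ over $u\in U$.
3. $\lim_{t\to\infty}\langle p(t),\xi(t)\rangle=0$ for every $\xi\in\Lambda_\alpha$.
4. $|\lambda|+|p(0)|>0$.

Moreover, for every projector $P$ with range in $\Lambda_\alpha(0)$,
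$$|p(t)|\le\big(e^M|p(0)|+|\lambda|L\big)\kappa_P(t),\qquad t\ge1.\tag{2.4}$$

**Proof.** Apply Lemma 1.3 to
$$F(t,z)=f(t,\hat x(t)+z,\hat u(t))-f(t,\hat x(t),\hat u(t))-C(t)z.$$
The functions $\hat x+z_\xi$ are trajectories for the control $\hat u$, and they tend to zero. For an integer $j\ge1$, define
$$\Psi(\xi)=\hat x(j)+z_\xi(j),\qquad J(\xi)=\int_j^\infty\big[\phi(t,\hat x+z_\xi,\hat u)-\phi(t,\hat x,\hat u)\big]dt.$$
These maps are Lipschitz near $0\in\Lambda_\alpha$ and strictly differentiable at $0$, with
$$\Psi'(0)\xi=\xi(j),\qquad J'(0)\xi=\int_j^\infty\langle b,\xi\rangle\,dt.$$
For $\Psi$ this is contained in Lemma 1.3. For $J$, suppose that $|z_\xi|,|z_{\xi'}|\le r\le r_0$. Then $J(\xi)-J(\xi')$ differs from $\int_j^\infty\langle b,z_\xi-z_{\xi'}\rangle\,dt$ by at most
$$2\|\xi-\xi'\|_w\int_j^\infty w(t)\sup_{|x|\le r}|\nabla_x\phi(t,\hat x+x,\hat u)-b(t)|\,dt.$$
The last integral tends to zero with $r$ by dominated convergence, and Lemma 1.3 gives the assertion.

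Let $u_1,u_2,\dots$ be dense in $U$. Consider the finite horizon problem
$$\int_0^j\phi(t,x,u)\,dt+J(\xi)\longrightarrow\inf,$$
$$\dot x=f(t,x,u),\quad u(t)\in\{\hat u(t),u_1,\dots,u_j\},\quad x(0)=x_0,\quad x(j)=\Psi(\xi),$$
where $\xi$ ranges over a small closed ball of $\Lambda_\alpha$. Any process of this problem with trajectory uniformly near $\hat x$ can be continued by $(\hat x+z_\xi,\hat u)$ to an admissible process of (2.1)–(2.3). Hence $(\hat x,\hat u,0)$ is a local minimizer.

We use the following case of the maximum principle [15, Theorem 6.2.1]. Suppose that the control set is finite, and that the dynamics are measurable in time and continuously differentiable in the state, with an integrable Lipschitz constant near a given trajectory. Let this trajectory minimize, among uniformly close ones, a Lipschitz function $g$ of the endpoints, subject to the endpoints lying in a closed set $E$. Then the adjoint equation and the maximum condition hold for some $(\lambda,p)\ne0$ with $\lambda\le0$ and
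$$(p(0),-p(j))\in|\lambda|\,\partial g+N_E.$$
Here $\partial g$ and $N_E$ are the limiting subdifferential and normal cone. At a point of strict differentiability, the subdifferential consists of the gradient, and the normal cone to a graph is the orthogonal complement of the graph of the derivative [16, Chapter 1].

Take the index in $\{0,\dots,j\}$ as the control. Adjoin to the state the accumulated cost and the constant parameter $\xi$. The adjoint variable of the cost equals $\lambda$. That of the parameter is constant, and it vanishes because the initial value of the parameter is free. We obtain $\lambda_j\le0$ and $p_j$, normalized by $|\lambda_j|+|p_j(0)|=1$, that satisfy on $[0,j]$ condition 1, the maximum condition over $\{\hat u(t),u_1,\dots,u_j\}$, and
$$\langle p_j(j),\xi(j)\rangle=\lambda_j\int_j^\infty\langle b,\xi\rangle\,dt,\qquad\xi\in\Lambda_\alpha.$$
Since $\frac d{dt}\langle p_j,\xi\rangle=-\lambda_j\langle b,\xi\rangle$, this is equivalent to
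$$\langle p_j(0),\xi(0)\rangle=\lambda_j\int_0^\infty\langle b,\xi\rangle\,dt.$$

Along a subsequence, $(\lambda_j,p_j(0))$ converges, and $p_j$ converges uniformly on bounded intervals. The limit $(\lambda,p)$ satisfies conditions 1 and 4. It satisfies condition 2 by the density of the $u_i$. Also
$$\langle p(t),\xi(t)\rangle=\lambda\int_t^\infty\langle b,\xi\rangle\,ds,\qquad\xi\in\Lambda_\alpha,$$
which gives condition 3.

Now let the range of $P$ lie in $\Lambda_\alpha(0)$. Combining
$$X^*(t)p(t)=p(0)-\lambda\int_0^tX^*b\,ds,\qquad P^*p(0)=\lambda\int_0^\infty P^*X^*b\,ds,$$
we find
$$p(t)=-G_P^*(0,t)p(0)+\lambda\int_0^\infty G_P^*(s,t)b(s)\,ds,\qquad t>0.\tag{2.5}$$
For $0\le s<1\le t$ we have $G_P(0,t)=X^{-1}(s)G_P(s,t)$. Integration over $s$ gives $|G_P(0,t)|\le e^M\kappa_P(t)$, and (2.4) follows. ∎

When $P=I$, formula (2.5) is the Cauchy type formula of [4, 5]. When the variational equation is regular, Lemma 1.2 and (2.4) give $\chi[p]\ge0$. This recovers Theorem 2.1 of [3], without its Hölder assumption on $\nabla_x\phi$. Even in the regular case, condition 3 can be strictly stronger.

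**Example 2.2.** Let
$$\int_0^\infty(u-6x_1^2x_2)\,dt\longrightarrow\inf,$$
$$\dot x_1=-x_1^2,\quad\dot x_2=-2x_1x_2+u,\quad u\in[0,1],\quad x(0)=(1,0),\quad x(t)\to0.$$
For $0\le\tau\le1$, let $u_\tau$ be the indicator function of $[0,\tau]$. Then $x_1=(1+t)^{-1}$, $x_2=O(t^{-2})$, hypothesis $(H_1)$ holds, and
$$X(t)=(1+t)^{-2}\begin{pmatrix}1&0\\-2\int_0^tx_2\,ds&1\end{pmatrix}.$$
The variational equation is regular, with both exponents zero, and every adjoint function grows at most polynomially. For $\lambda=-1$,
$$p_2(t)=\frac2{1+t}+c(1+t)^2,$$
and the switching function is $p_2-1$. The choice $c=(\tau-1)/(1+\tau)^3$ shows that every $u_\tau$ satisfies all the conditions of [3, Theorem 2.1].

On the other hand, (1.4) holds with $P=I$, $\alpha=1$ and $w=(1+t)^{-2}$. So $\Lambda_1$ contains all solutions. Conditions 3 and 4 then force $\lambda\ne0$ and $c=0$, which leaves only $\tau=1$.

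## 3 Exactness of the transversality condition

Fix a bounded measurable matrix $C(\cdot)$. Let $\mathcal K(C)$ be the class of all problems (2.1)–(2.3), each taken with an optimal process that has variational matrix $C$ and satisfies $(H_\alpha)$ for some $\alpha\in(0,1]$.

A *multiplier* is a pair $(\lambda,p)$ with $\lambda\le0$ that satisfies conditions 1, 2 and 4 of Theorem 2.1. Call a function $p$ *forced* if, for some member of $\mathcal K(C)$, the multipliers are exactly the positive multiples of $(-1,p)$.

Let $\mathcal T(C)$ be the linear space of locally absolutely continuous functions $p$ such that
$$\dot p+C^*p\in L_\infty,\qquad\lim_{t\to\infty}\langle p(t),\xi(t)\rangle=0\quad\text{for all }\xi\in\Lambda.$$

**Theorem 3.1.** For every bounded measurable $C$, the following statements hold.

1. Every member of $\mathcal K(C)$ has a multiplier with $p\in\mathcal T(C)$.
2. Every solution of (1.2) that belongs to $\mathcal T(C)$ is forced.
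3. Every element of $\mathcal T(C)$ is the sum of two forced functions.

Consequently, $\mathcal T(C)$ is the smallest linear space of functions with property 1.

**Proof.** Statement 1 follows from Theorem 2.1, since $\Lambda\subset\Lambda_\alpha$. In particular, all forced functions lie in $\mathcal T(C)$.

Let $q\in\mathcal T(C)$ solve (1.2). Then $q$ is orthogonal to $\Lambda$. Choose $\alpha$ with $\Lambda_\alpha=\Lambda$, and apply Theorem 1.4 to $-q$ to obtain $\epsilon$ and $\zeta$. Let $x_0=0$, let $U$ be the closed unit ball of $\mathbb R^n$, and put
$$f=\begin{cases}C(t)x+u,&t<1,\\C(t)x+|x|^{1+\epsilon}\zeta(t),&t\ge1,\end{cases}\qquad\phi=\begin{cases}\langle q(t),u\rangle,&t<1,\\0,&t\ge1.\end{cases}$$
An admissible process has cost $\langle q(1),x(1)\rangle$, which is nonnegative by Theorem 1.4. So the zero process is optimal. It has variational matrix $C$ and satisfies $(H_\epsilon)$. The maximum condition is equivalent to $p=-\lambda q$ on $[0,1]$, and the adjoint equation extends this equality to all $t$. Thus $q$ is forced, which is statement 2.

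Now let $p\in\mathcal T(C)$, and let $b$ be a bounded representative of $\dot p+C^*p$. Let $E$ be the space of integrable solutions of (1.1). Choose a solution $p_1$ of $\dot p_1+C^*p_1=b$ whose initial value satisfies $\langle p_1(0),\xi(0)\rangle=-\int_0^\infty\langle b,\xi\rangle\,dt$ for all $\xi\in E$. Then
$$\langle p_1(1),\xi(1)\rangle=-\int_1^\infty\langle b,\xi\rangle\,dt,\qquad\xi\in E.\tag{3.1}$$

We show that $p_1$ is forced. Choose $K_1>0$ such that $\int_1^\infty|\xi|\,dt\le K_1e^{-M}|\xi(1)|$ on the finite-dimensional space $E$, and put $K_2=2K_1^2\|b\|_\infty$. Let $x_0=0$, let $U=\{u\in\mathbb R^n:|u|\le1/(2K_1)\}$, and put
$$f=\begin{cases}C(t)x+u,&t<1,\\C(t)x+|x|x,&t\ge1,\end{cases}\qquad\phi=\begin{cases}\langle b,x\rangle+\langle p_1,u\rangle+K_2|u|^2,&t<1,\\\langle b,x\rangle,&t\ge1.\end{cases}$$
For an admissible process, let $\xi$ solve (1.1) with $\xi(1)=x(1)$. Then
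$$x(t)=\xi(t)\Big(1-\int_1^t|\xi|\,ds\Big)^{-1},\qquad t\ge1.$$
Since $x$ exists for all $t$, we have $\xi\in E$. Therefore
$$S:=\int_1^\infty|\xi|\,dt\le K_1\int_0^1|u|\,dt\le\tfrac12,$$
and $|x(t)-\xi(t)|\le2S|\xi(t)|$ for $t\ge1$. On $[0,1]$ we have $\frac d{dt}\langle p_1,x\rangle=\langle b,x\rangle+\langle p_1,u\rangle$. By (3.1), the cost equals
$$K_2\int_0^1|u|^2dt+\int_1^\infty\langle b,x-\xi\rangle\,dt\ge K_2\int_0^1|u|^2dt-2\|b\|_\infty S^2\ge0.$$
So the zero process is optimal. It has variational matrix $C$ and satisfies $(H_1)$. As before, the maximum condition on $[0,1]$ and the adjoint equation show that its multipliers are exactly $(\lambda,-\lambda p_1)$ with $\lambda<0$.

Hence $p_1$ is forced and belongs to $\mathcal T(C)$. The difference $p-p_1$ lies in $\mathcal T(C)$ and solves (1.2), so it is forced too. This proves statement 3.

A linear space with property 1 contains all forced functions, and therefore contains $\mathcal T(C)$. ∎

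Let $P$ be any projector onto $\Lambda(0)$, and put $\kappa=\kappa_P$. This function is finite because persistent solutions are integrable.

**Theorem 3.2.** Let $C$ be bounded and measurable, and let $h$ be a positive function on $[1,\infty)$. Every member of $\mathcal K(C)$ has a multiplier with $\sup_{t\ge1}|p(t)|/h(t)<\infty$ if and only if
$$\sup_{t\ge1}\kappa(t)/h(t)<\infty.$$
For a real number $\gamma$, every member of $\mathcal K(C)$ has a multiplier with $\chi[p]\ge\gamma$ if and only if $\chi[\kappa]\ge\gamma$. In particular, Smirnov's condition $\chi[p]\ge0$ is valid throughout $\mathcal K(C)$ if and only if $\chi[\kappa]\ge0$.

**Proof.** Sufficiency follows from (2.4). Conversely, suppose that every member of the class has a multiplier bounded by a multiple of $h$. By Theorem 3.1, every element of $\mathcal T(C)$ is bounded by a multiple of $h$ on $[1,\infty)$.

For $b\in L_\infty$, put
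$$p_b(t)=-\int_0^\infty G_P^*(s,t)b(s)\,ds.$$
Then $\dot p_b+C^*p_b=b$ and $P^*X^*(t)p_b(t)=-\int_t^\infty P^*X^*b\,ds\to0$. Thus $p_b\in\mathcal T(C)$.

By the uniform boundedness principle, the operators $b\mapsto p_b(t)/h(t)$, $t\ge1$, have uniformly bounded norms. The norm of $b\mapsto p_b(t)$ is at least $\int_0^\infty|G_P(s,t)e_i|\,ds$ for each coordinate vector $e_i$, and hence at least $\kappa(t)/n$. This proves the first assertion. The second follows by taking $h(t)=e^{-\gamma't}$ for all $\gamma'<\gamma$. ∎

**Example 3.3.** Let $n=1$ and $C(t)=\cos\ln t-\theta$, where $\theta>1/\sqrt2$. Then
$$X(t)=\exp\Big(t\Big[\frac{\cos\ln t+\sin\ln t}2-\theta\Big]\Big).$$
None of these equations is regular. Since $X$ decays exponentially, (1.4) holds with $P=1$ and $w=X$ for every $\alpha$. So all solutions are persistent, and
$$\kappa(t)=\int_t^\infty\frac{X(s)}{X(t)}\,ds.$$

If $\theta\ge1$, the integrand is at most
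$$\min\big\{1,\ e^{-(\theta-1/\sqrt2)s+(\theta+1/\sqrt2)t}\big\}.$$
Hence $\kappa(t)=O(t)$, and every problem in $\mathcal K(C)$ has a multiplier of at most linear growth.

If $\theta<1$, then $C(t)\ge(1-\theta)/2$ on the intervals $[t_j,(1+\nu)t_j]$, where $t_j=e^{2\pi j}$ and $\nu>0$ is small. Hence $\chi[\kappa]<0$. Within this family, the condition $\chi[p]\ge0$ is therefore valid for all problems exactly when $\theta\ge1$.

The value $\theta=1$ occurs in [3, Example 2.2], where $\int_0^\infty x\,dt$ is minimized subject to $\dot x=C(t)x+u$, $u\ge0$, $x(0)=1$ and $x(t)\to0$. That example is intended to show that regularity cannot be omitted, but it needs a correction: the pair $(-1,-\kappa)$ is a multiplier with $\chi[p]\ge0$. The example does work for $1/\sqrt2<\theta<1$. Its multipliers are $p=\lambda\kappa-c/X$, with $\lambda\le0\le c$ not both zero, and for these values of $\theta$ they all have negative exponents.

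## References

1. L.S. Pontryagin, V.G. Boltyanskii, R.V. Gamkrelidze, E.F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Wiley Interscience, New York, 1962.
2. H. Halkin, Necessary conditions for optimal control problems with infinite horizons, *Econometrica* **42** (1974), 267–272.
3. G. Smirnov, *Lyapunov Exponents and Transversality Conditions for an Infinite Horizon Optimal Control Problem*, IIASA Working Paper WP-90-36, Laxenburg, 1990. See also Transversality condition for infinite-horizon problems, *J. Optim. Theory Appl.* **88** (1996), 671–688. Citations above refer to the working paper.
4. S.M. Aseev, A.V. Kryazhimskiy, The Pontryagin maximum principle and transversality conditions for a class of optimal control problems with infinite time horizons, *SIAM J. Control Optim.* **43** (2004), 1094–1119.
5. S.M. Aseev, V.M. Veliov, Maximum principle for infinite-horizon optimal control problems under weak regularity assumptions, *Proc. Steklov Inst. Math.* **291**, Suppl. 1 (2015), 22–39.
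6. S.M. Aseev, The Pontryagin maximum principle for optimal control problem with an asymptotic endpoint constraint under weak regularity assumptions, *J. Math. Sci.* **270** (2023), 531–546; Necessary conditions for the optimality and sustainability of solutions in infinite-horizon optimal control problems, *Mathematics* **11** (2023), 3851.
7. N. Tauchnitz, Pontryagin's maximum principle for infinite horizon optimal control problems with bounded processes and with state constraints, arXiv:2007.09692.
8. D.V. Khlopin, Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions, arXiv:1910.12092.
9. J.L. Massera, J.J. Schäffer, *Linear Differential Equations and Function Spaces*, Academic Press, New York, 1966.
10. A.J.G. Bento, C.M. Silva, Nonuniform dichotomic behavior: Lipschitz invariant manifolds for ODEs, arXiv:1210.7740.
11. R.E. Vinograd, A necessary and sufficient criterion, and the precise asymptotics of stability in the first approximation, *Differ. Uravn.* **5** (1969), 800–813 (in Russian).
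12. R.E. Vinograd, N.A. Izobov, Solution of the Ljapunov stability problem by the first approximation, *Differ. Uravn.* **6** (1970), 230–242 (in Russian).
13. P. Baras, M. Pierre, Critère d'existence de solutions positives pour des équations semi-linéaires non monotones, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **2** (1985), 185–212.
14. R.J. Gardner, The Brunn–Minkowski inequality, *Bull. Amer. Math. Soc.* **39** (2002), 355–405.
15. R. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.
16. B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.
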